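# Subgraph GNNs on Typical Graphs: What They Compute and What the Transpose Adds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of Subgraph GNNs is usually measured against the Weisfeiler–Leman (WL) hierarchy. This says nothing about a typical graph, on which 1-WL already gives every node its own colour, and nothing about models with node identifiers. We study two questions: (1) *Which quantities of node pairs can a Subgraph GNN of moderate size predict on a uniformly random graph?* (2) *Can wider layers, learned policies or positional encodings replace the transpose operation of ReIGN(2)?* We answer the first for all polynomial targets of bounded degree. We allow non-equivariant layers, unlimited computation inside each subgraph, and node encodings that are arbitrary functions of the graph. Each signed pattern count is either predicted almost perfectly with nearly logarithmic capacity, or asymptotically uncorrelated with every network of capacity $o(\sqrt n)$. A condition on the cycles of the pattern decides which, and the dichotomy extends to policies with several roots. The second question then has a negative answer: ReIGN(2) computes a tailed-triangle count exactly with constant depth and width, while SUN and its predecessors need polynomial capacity even to correlate with it. The main tool is a direct product theorem for estimating bilinear forms.

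## 1 Introduction

A node-based Subgraph GNN runs message passing on $n$ versions of its input, one for each root $k$, and so maintains a feature $x^k_i$ for every pair of nodes. Frasca, Bevilacqua, Bronstein and Maron [10] bounded these models by 3-WL. They also described a layer space for them, ReIGN(2), and a practical instance, SUN. They singled out two operations that SUN omits: the transpose $x^i_k$ and the local vertical pooling $\sum_{h\sim i}x^h_i$. Zhang et al. [20] later proved that SUN, ReIGN(2) and 3-WL have strictly increasing distinguishing power.

These results concern exceptional graphs. On almost every graph, 1-WL assigns distinct colours to all nodes [5], so all three classes can express every equivariant target there, given enough capacity. Random identifiers have a similar effect on all graphs [1]. Frasca et al. met this issue in their experiments: 1-WL separated all but one pair of graphs in their cycle-counting data, and yet the choice of architecture changed the error twentyfold [10, Appendix G]. To know whether an operation matters on ordinary inputs, we need lower bounds on capacity that hold on average and survive symmetry breaking.

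For plain message passing, capacity bounds come from simulating the network by a communication protocol [14]. This does not work directly for Subgraph GNNs. A single layer already holds more bits than the input graph, so simulating all subgraphs gives nothing. Simulating one subgraph also gives nothing, because it receives more bits from the others than it has outputs.

**Main contributions.** We prove such bounds for the pair representation $x^k_i$. *Capacity* means, roughly, depth times width times bits of precision.

Our first result determines what these models can predict on a random graph (Theorem 4, Corollary 5). Consider a pattern with one vertex placed at the root $k$ and another at the node $i$. Its signed count is unpredictable with capacity $o(\sqrt n)$ if some cycle avoids $k$ and is joined to $k$ and $i$ by disjoint paths. Every other pattern needs only nearly logarithmic capacity, given suitable node encodings. The lower bound is unconditional, and it holds for every encoding within the capacity, however expensive it is to compute. We prove the corresponding dichotomy for any number of roots.

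Our second result concerns the two omitted operations. With node marking, local vertical pooling stays within the bound. The transpose breaks it, and reduces the capacity needed for one natural count from $\Omega(\sqrt n)$ to $O(\log n)$ (Theorem 7). Using the transpose only in the final decoder does not recover its full power (Theorem 8).

## 2 Previous and related work

**Expressive power of Subgraph GNNs.** Bags of subgraphs were formalised in [6] and compared with the WL hierarchy in [10, 17, 20]. Zhang et al. [21] characterised several architectures by the homomorphisms they count, including at the level of pairs. Patterns that become forests when the root is deleted appear there, and the positive half of our dichotomy is the same dynamic programme combined with colour coding [4]. The negative results in these works use specially constructed graphs and anonymous nodes.

**Identifiers and bounded capacity.** Loukas [14] proved worst-case bounds on depth times width for message passing with identifiers. Nerem et al. [16] proved limits for Lipschitz networks with random features. Neither treats a full bag of communicating subgraphs. Positional node embeddings suffice in principle for tasks on pairs [19]. Our results bound how large they must be, even when a Subgraph GNN decodes them. Link predictors that run one propagation per source node, such as NBFNet [22], also fit our model.

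**Communication and data structures.** Estimating one bilinear form is essentially the Gap-Hamming problem [7, 11, 12]; see [18] for other average-case problems. Our main lemma follows the outline of Chakrabarti and Regev [7]: sample one player's input repeatedly, orthogonalise, and apply a chain rule. We carry it out for many forms at once and for dependent inputs. Batching queries until their answers outweigh a stored table is the method of Chakraborty, Kamma and Larsen [8] for exact matrix–vector products. We also use the passage from signs to Gaussians, as in [11], and the role of vertex separators in moments of graph matrices [3].

## 3 Subgraph GNNs of bounded capacity

**Notation.** The graph $G$ is uniformly random on the node set $[n]$ and has adjacency matrix $A$. Its sign matrix is $\sigma_{ij}=2A_{ij}-1$ for $i\ne j$, with $\sigma_{ii}=0$. We write $(n)_j=n(n-1)\cdots(n-j+1)$. Subgraphs are indexed by tuples $k\in[n]^r$ of roots, and node-based models have $r=1$. All proofs are in the appendices.

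**Formalising capacity.** We count two resources: the bits a node receives inside its subgraph, and the bits per node that subgraphs share.

**Definition 1** ($(S,T)$-network). Let $S,T\ge1$. An *$(S,T)$-network of order $r$* has three components.

1. A *table* $w:[n]^r\to\{0,1\}^S$, which is an arbitrary function of $G$. Subgraph $k$ reads the entries at all tuples that differ from $k$ in at most one position. These entries form its initial *history* $h^{k,0}$. For $r=1$, every subgraph reads the whole table.
2. *Layers* $t=1,\dots,L$ with finite commutative monoids $(\mathcal M_t,\oplus)$ such that $\sum_t\log_2|\mathcal M_t|\le T$. In subgraph $k$, node $i$ receives
$$\mu^{k,t}_i=\bigoplus_{j\in[n]}\phi^{k,t}_{ij}\big(A_{ij},h^{k,t-1}\big).$$
The history $h^{k,t}$ is $h^{k,t-1}$ together with $\mu^{k,t}_1,\dots,\mu^{k,t}_n$.
3. Real *outputs* $\hat y_{k,i}=\psi_{k,i}(h^{k,L})$.

The functions $\phi$ and $\psi$ are arbitrary.

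Identifiers are free, because $\phi$ and $\psi$ may depend on the indices. Monoid aggregation covers fixed-point sums, means, maxima and attention. A learned policy is covered whenever it decides from $A_{ij}$ and the history whether to keep the pair $ij$. Our lower bounds extend to randomised networks by conditioning on the seed.

**Known models.** Consider a model with $L$ layers, width $d$ and $p$-bit fixed-point features. Its policy may be node deletion, node marking, or (marked) ego-networks of depth $\ell$. It may also receive $b_0$ bits per node of any positional or structural encoding. Its *capacity* is $b=Ld(p+\log n)+\ell+b_0$, where $\ell=0$ for the first two policies.

**Lemma 2** (Known Subgraph GNNs are $(S,T)$-networks). *The features $x^k_i$ of SUN, DSS-GNN, DS-GNN, GNN-AK, GNN-AK-ctx, NGNN and ID-GNN of capacity $b$ are computed by an $(O(b),O(b))$-network of order 1. The same holds for every node-marking ReIGN(2) model that omits the two transposed terms $x^i_k$ and $\sum_{h\sim i}x^h_k$. If subgraphs are processed independently and $b_0=0$, one can take $S=1$.*

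## 4 Targets on a typical graph

A *pattern* is a simple graph $F$ with $r+1$ distinct labelled vertices, namely *roots* $\alpha_1,\dots,\alpha_r$ and a *target* $\beta$, and with no isolated unlabelled vertex. Its *signed count* at distinct nodes $k_1,\dots,k_r,i$ is
$$Y^F_{k,i}=\sum_{\varphi}\ \prod_{uu'\in E(F)}\sigma_{\varphi(u)\varphi(u')},$$
summed over injections $\varphi:V(F)\to[n]$ with $\varphi(\alpha_j)=k_j$ and $\varphi(\beta)=i$.

Let $\langle Y,Y'\rangle$ be the average of $\mathbb E[Y_{k,i}Y'_{k,i}]$ over tuples of distinct nodes, and let $\|\cdot\|$ be the associated norm. The multilinear monomials in the $\binom n2$ signs are orthonormal. Hence non-isomorphic patterns have orthogonal counts, and a pattern with $v$ vertices has
$$\|Y^F\|^2=|\mathrm{Aut}(F)|\,(n-r-1)_{v-r-1},\tag{1}$$
where automorphisms fix the labels. Grouping monomials into orbits shows that every equivariant polynomial target of bounded degree is a combination of boundedly many signed counts (compare [13]). This includes all rooted subgraph and homomorphism counts.

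**Definition 3** (Easy and hard patterns). Let $Z$ be a cycle of $F$ that contains no root. It is *shielded* if some set of at most $r$ vertices, at most one of which is not a root, meets every path from $Z$ to a labelled vertex. Paths of length zero count. Otherwise $Z$ is *exposed*. The pattern is *hard* if it has an exposed cycle, and *easy* otherwise.

For $r=1$, Menger's theorem shows that a cycle avoiding $\alpha$ is exposed exactly when two disjoint paths join it to $\alpha$ and $\beta$. We use two hard examples:

- The *tailed triangle* is a triangle $u,u',\beta$ together with the edge $\alpha u$.
- The *bull* is a triangle $u,u',u''$ together with the edges $\alpha u$ and $\beta u'$.

The tailed triangle becomes easy when its two labels are exchanged.

## 5 A representational bound on typical graphs

Constants $C$, and those implicit in $O(\cdot)$, depend only on the patterns involved.

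**Theorem 4** (Dichotomy for Subgraph GNNs). *Let $F$ be a pattern with $r$ roots.*

*(i) If $F$ is easy, then for every integer $J\ge1$ there is a network of order $r$ with $S,T\le CJ\log n$ and*
$$\|Y^F-\hat y\|^2\le \frac CJ\,\|Y^F\|^2 .$$

*(ii) If $F$ is hard, then every $(S,T)$-network of order $r$ satisfies*
$$|\langle\hat y,Y^F\rangle|\le C\Big(\frac{S^rT}{n}\Big)^{1/(4r+8)}\|\hat y\|\,\|Y^F\| .$$

For node-based models, constant correlation with a hard pattern thus requires $ST=\Omega(n)$. This is optimal at both ends of the trade-off. With $T=n$, each node can collect its adjacency row. With $S=n$, the table can store the graph.

*Proof idea.* Let $r=1$, and follow $s$ subgraphs with $S\ll s\ll n/T$. Two edges of an exposed cycle define two blocks of the adjacency matrix, and the targets in these subgraphs give about $sn$ bilinear forms in the two blocks. The messages reveal $o(n^2)$ bits about the blocks. Messages cannot make the blocks dependent, and the table creates at most $nS=o(sn)$ bits of dependence. We show that under these two conditions the forms keep almost all of their variance.

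The dichotomy determines the best achievable error for every polynomial target.

**Corollary 5** (The best predictor is the easy part). *Let $Y=\sum_Fc_F(n)Y^F$ over a fixed finite set of non-isomorphic patterns, and let $Y_{\rm hard}$ be the sum of its hard terms. Suppose that $b/\log n\to\infty$ and $b=o(n^{1/(r+1)})$. Then, over $(b,b)$-networks of order $r$,*
$$\inf\|Y-\hat y\|^2=\|Y_{\rm hard}\|^2+o(\|Y\|^2).$$

In an unsigned count, the hard part has lower order than the count itself. The theorem can still give the exact asymptotic error.

**Corollary 6** (Counting 4-cliques at an edge). *Let $Q_{k,i}$ be the number of 4-cliques containing $k$ and $i$. Every network of order 1 with $S,T=o(\sqrt n)$ has*
$$\|Q-\hat y\|^2\ge\Big(\frac3{4096}-o(1)\Big)n^2 .$$
*This error is already attained with $S,T=O(\log n)$.*

**Higher-order policies.** Each additional root helps on typical graphs. The clique $K_{r+3}$ with $r$ roots is hard, so it needs $\max(S,T)=\Omega(n^{1/(r+1)})$ at order $r$. If the target node is made a root as well, the count is $z^\top\sigma z$, where $z$ is the entrywise product of the $r+1$ root rows of $\sigma$. This needs $T=O(\log n)$ and no table.

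## 6 What the transpose adds

**Theorem 7** (ReIGN(2) and SUN differ on typical graphs). *Let $Y$ be the signed count of the tailed triangle.*

*(i) A node-marking ReLU SUN of constant depth and width, with $O(\log n)$-bit features, computes $x^k_i=Y_{i,k}$ for all $k\neq i$ on every graph. One transpose then gives a ReIGN(2) model that computes $x^k_i=Y_{k,i}$.*

*(ii) For every model in Lemma 2 of capacity $b$, a prediction of $Y_{k,i}$ made from subgraph $k$ has correlation $O((b^2/n)^{1/12})$ with $Y$. If subgraphs are processed independently and $b_0=0$, the bound is $O((b/n)^{1/12})$.*

So SUN computes every entry of this matrix cheaply, but needs polynomial capacity to move the entries to the transposed positions.

**Two-sided decoders.** In this example it would suffice to read the prediction from $x^i_k$. Call a network of order 1 *two-sided* if its output may use both histories, so that $\hat y_{k,i}=\psi_{k,i}(h^{k,L},h^{i,L})$. This still does not replace a transpose between layers.

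**Theorem 8** (A final transpose is not enough). *Let $r=1$, and let $F$ have an exposed cycle that avoids $\beta$. Every two-sided $(S,T)$-network satisfies*
$$|\langle\hat y,Y^F\rangle|\le C\,(ST^2/n)^{1/20}\,\|\hat y\|\,\|Y^F\| .$$
*This applies to the bull. In contrast, a ReLU ReIGN(2) model of constant depth and width, with $O(\log n)$-bit features, predicts the bull count with relative squared error $O(1/n)$.*

## 7 Conclusions

On typical graphs, the limits of SUN and its predecessors come from how information moves between subgraphs, and they remain after all symmetry is broken. We determined these limits for polynomial targets on pairs and showed that the transpose overcomes them.

Three questions remain open. First, our bounds concern outputs on pairs and larger tuples. They say nothing about node or graph outputs, which the table could simply store. Second, the capacity needed for a hard pattern may be linear rather than $\sqrt n$; improving the analogous trade-off for linear data structures is tied to matrix rigidity [15]. Third, we prove no lower bound for full ReIGN(2). With repeated transposes our model contains the congested clique, where strong lower bounds would imply new circuit lower bounds [9].

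## A Proofs for Section 3: known models

**Proof of Lemma 2.** Node deletion and node marking change features and messages in a way that depends only on $k,i,j$. For ego-networks, $\ell$ layers over the monoid $(\{0,1\},\vee)$ compute the ball around $k$. In every case, the edge indicator of subgraph $k$ at $ij$ is then a function of $A_{ij}$ and the history. We store the input encodings in the table.

We show by induction that all features of subgraph $k$ are functions of its history. Each term in the layer equations [10, Section 6 and Appendix A] is of one of three kinds.

1. It is a function of the current features of subgraph $k$, such as $x^k_i$, $x^k_k$ or $\sum_jx^k_j$. This costs nothing.
2. It sums functions of these features over the neighbours of $i$. This is one layer of Definition 1 with $O(d(p+\log n))$ bits, using addition modulo a large enough integer.
3. It depends on a single node index, such as $x^i_i$, $\sum_jx^i_j$, $\sum_hx^h_i$ or $\sum_{j\sim i}\sum_hx^h_j$. The value it takes when the model runs on $G$ is a function of $G$. We store it in the table, using $O(d(p+\log n))$ bits per node.

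Under node marking, every subgraph has the connectivity of $G$. Every ReIGN(2) term listed in [10, Appendix D.1] is then of one of these kinds, except $x^i_k$ and $\sum_{h\sim i}x^h_k$. In particular, $\sum_{h\sim i}x^h_i$ is of the third kind. Models with independent subgraphs use only the first two kinds. ∎

## B Proofs for Section 5: the dichotomy

Information is measured in nats. We write $\gamma$ for a standard Gaussian law, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm.

### B.1 A direct product theorem for bilinear forms

Let $H\in\mathbb R^{m\times N\times N}$ with $m\le N$, and let $H_1,\dots,H_N\in\mathbb R^{m\times N}$ be its slices along the last index. The Gram matrices of its three flattenings are
$$\Gamma_0=\sum_zH_zH_z^\top,\qquad\Gamma_1=\sum_zH_z^\top H_z,\qquad(\Gamma_2)_{zz'}=\operatorname{tr}(H_z^\top H_{z'}).$$
Define
$$\Lambda(H)=\frac{\|\Gamma_0\|_{\rm F}}{\sqrt m}+\frac{\sqrt N}{m}\big(\|\Gamma_1\|_{\rm F}+\|\Gamma_2\|_{\rm F}\big),\qquad M(x')=\sum_zx'_zH_z .$$

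**Lemma 9** (Direct product). *Let $X,X'$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $Y=M(X')X$. Let $\Pi$ be a function of $(X,X')$ with at most $e^c$ values, where $c>0$, and suppose that $I(X;X'\mid\Pi)\le a$. Then*
$$\mathbb E\big|\mathbb E[Y\mid\Pi]\big|^2\le14\,\Lambda(H)\,m\Big[(c/N)^{1/4}+(a/m)^{1/2}\Big].$$

**Proof.** Write $\Lambda=\Lambda(H)$ and $M=M(X')$. We have $\mathbb E|Y|^2=\mathbb E\|M\|_{\rm F}^2=\operatorname{tr}\Gamma_0\le\Lambda m$, so we may assume $c\le N$ and $H\neq0$. By Wick's formula,
$$\mathbb E\|MM^\top\|_{\rm F}^2=\|\Gamma_0\|_{\rm F}^2+\|\Gamma_1\|_{\rm F}^2+\sum_{z,z'}\operatorname{tr}\big((H_zH_{z'}^\top)^2\big)\le3\Lambda^2m.\tag{2}$$
Here the last sum is at most $\sum_{z,z'}\|H_zH_{z'}^\top\|_{\rm F}^2=\|\Gamma_1\|_{\rm F}^2$, and we used $m\le N$.

*Step 1: resampling.* Let $t=\lceil\sqrt{cN}/m\rceil$. Given $(X,\Pi)$, draw $X'_1,\dots,X'_t$ independently from the conditional law of $X'$. Each triple $(X,X'_j,\Pi)$ has the law of $(X,X',\Pi)$. Put $\Omega=(\Pi,X'_1,\dots,X'_t)$. By conditional independence,
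$$I(X;X'_j\mid\Pi,X'_{<j})\le I(X,X'_{<j};X'_j\mid\Pi)=I(X;X'_j\mid\Pi)\le a .$$
Therefore $I(X;\Omega)\le c+ta$.

Let $M_j=M(X'_j)$, and let $\mathcal R_j$ be the span of the rows of $M_1,\dots,M_j$. Let $P_j$ be the orthogonal projection onto $\mathcal R_{j-1}$. Let the columns of $O_j$ be the Gram–Schmidt basis of $\mathcal R_j\cap\mathcal R_{j-1}^\perp$, and put $\rho_j=O_j^\top X$.

These matrices are functions of $\Omega$, and the map $x\mapsto(O_j^\top x)_j$ sends $\gamma$ to a product of standard Gaussians. Data processing and the chain rule give
$$\sum_{j=1}^t\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\rho_j\mid\Omega,\rho_{<j})\,\big\|\,\gamma\big)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid\Omega)\,\big\|\,\gamma\big)=I(X;\Omega).$$
Fix an index $j$ whose term is at most
$$\kappa:=c/t+a\le m\sqrt{c/N}+a .$$

*Step 2: the new directions keep their variance.* Let $\Sigma$ be the covariance of $\rho_j$ given $(\Omega,\rho_{<j})$, with eigenvalues $\lambda_l$. Gaussians maximise entropy for a given covariance, so the $j$-th divergence is at least
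$$\tfrac12\sum_l(\lambda_l-1-\ln\lambda_l)\ge\tfrac14\|(\mathrm{Id}-\Sigma)_+\|_{\rm F}^2 ,$$
where $(\cdot)_+$ is the positive part. Hence $\mathbb E\|(\mathrm{Id}-\Sigma)_+\|_{\rm F}^2\le4\kappa$.

We have $M_jX=M_jP_jX+M_jO_j\rho_j$, and the first summand is a function of $(\Omega,\rho_{<j})$. Put $\Theta=O_j^\top M_j^\top M_jO_j\succeq0$. Further conditioning can only reduce the expected variance, so
$$\mathbb E\big|Y-\mathbb E[Y\mid\Pi]\big|^2\ge\mathbb E\operatorname{tr}(\Theta\Sigma)\ge\mathbb E\operatorname{tr}\Theta-\mathbb E\big[\|\Theta\|_{\rm F}\,\|(\mathrm{Id}-\Sigma)_+\|_{\rm F}\big].$$
Here $\operatorname{tr}\Theta=\|M_j\|_{\rm F}^2-\|M_jP_j\|_{\rm F}^2$ and $\|\Theta\|_{\rm F}\le\|M_jM_j^\top\|_{\rm F}$. Subtract from $\mathbb E|Y|^2$, and use Cauchy–Schwarz and (2):
$$\mathbb E\big|\mathbb E[Y\mid\Pi]\big|^2\le\mathbb E\|M_jP_j\|_{\rm F}^2+2\Lambda\sqrt{3m\kappa}.\tag{3}$$

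*Step 3: most directions are new.* The projection $P=P_j$ has rank at most $(t-1)m\le\sqrt{cN}$. It is a function of $X'_{<j}$, which is independent of $X'_j$ given $(X,\Pi)$. Thus
$$I(P;X'_j)\le I(X,\Pi;X')=I(\Pi;X'\mid X)\le c .$$

Let $\lambda=\|\Gamma_2\|_{\rm F}/\sqrt c$, and let $P'$ project onto the eigenvectors of $\Gamma_2$ with eigenvalue at most $\lambda$. Since $\|M(x')\|_{\rm F}^2=x'^\top\Gamma_2x'$,
$$\mathbb E\|M((\mathrm{Id}-P')X'_j)\|_{\rm F}^2=\operatorname{tr}\big(\Gamma_2(\mathrm{Id}-P')\big)\le\|\Gamma_2\|_{\rm F}^2/\lambda .$$
For the remaining part, write $\|M(P'x')P\|_{\rm F}^2=x'^\top B_Px'$. Then $0\preceq B_P\preceq\lambda\,\mathrm{Id}$, and
$$\operatorname{tr}B_P\le\sum_z\|H_zP\|_{\rm F}^2=\operatorname{tr}(P\Gamma_1)\le(cN)^{1/4}\|\Gamma_1\|_{\rm F}.$$
For fixed $P$ and $\xi\sim\gamma$,
$$\ln\mathbb E\exp\Big(\frac{\xi^\top B_P\xi}{4\lambda}\Big)=-\frac12\ln\det\Big(\mathrm{Id}-\frac{B_P}{2\lambda}\Big)\le\frac{\operatorname{tr}B_P}{2\lambda}.$$
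Apply the entropy inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\gamma)+\ln\mathbb E_\gamma e^f$ to the law $\nu$ of $X'_j$ given $P$, and average over $P$. This gives
$$\mathbb E[X_j'^\top B_PX'_j]\le4\lambda c+2\,\mathbb E\operatorname{tr}B_P .$$
Combining the two parts by $|y+y'|^2\le2|y|^2+2|y'|^2$,
$$\mathbb E\|M_jP\|_{\rm F}^2\le10\sqrt c\,\|\Gamma_2\|_{\rm F}+4(cN)^{1/4}\|\Gamma_1\|_{\rm F}\le10\Lambda m(c/N)^{1/4}.$$
Substituting this and the bound on $\kappa$ in (3) proves the lemma. ∎

### B.2 The tensor of a hard pattern

Let $F$ have $v$ vertices, labelled set $R$ and an exposed cycle $Z$. Fix two distinct edges $e,f$ of $Z$. Deleting them from $Z$ leaves two disjoint *arcs*. Each arc is a path, possibly of length zero, from an end of $e$ to an end of $f$.

Let $n\ge2v$, $q=\lfloor n/v\rfloor$ and $N=q^2$. Take disjoint *classes* $V_u\subseteq[n]$ of sizes $n_u$, one for each $u\in V(F)$. We use two settings, both with $1\le s\le q$.

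- **Setting I.** Root classes have size $s$, all other classes have size $q$, and $s^r\le q$.
- **Setting II.** Here $r=1$ and $Z$ avoids $\beta$. Both labelled classes have size $s$, and all others have size $q$.

The *box* is $\prod_{u\in R}V_u$. In both settings its size $m$ is at most $N$, and all vertices of $Z$ have classes of size $q$.

Realise the graph as $\sigma_{xy}=\operatorname{sign}g_{xy}$, with one independent standard Gaussian for each unordered pair. For $l$ in the box, let $\tilde Y_l(\sigma)$ be the part of $Y^F_l$ in which $\varphi(u)\in V_u$ for all $u$. Let $\tilde Y_l(g)$ be the same polynomial evaluated at $g$.

Let $X\in\mathbb R^N$ collect the Gaussians between the two classes of $e$, and let $X'\in\mathbb R^N$ do the same for $f$. Let $g^\circ$ collect all other Gaussians. Then
$$q^{-(v-r-1)/2}\,\tilde Y(g)=M(X')X,$$
where the tensor $H$ depends only on $g^\circ$:
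$$H_{l,x,x'}=q^{-(v-r-1)/2}\sum_{\varphi|_R=l,\ \varphi|_e=x,\ \varphi|_f=x'}\ \prod_{uu'\in E(F)\setminus\{e,f\}}g_{\varphi(u)\varphi(u')} .$$
Here and in the next proof, all maps $\varphi$ respect the classes.

**Lemma 10** (Exposed cycles give well-spread tensors). *In both settings, $\mathbb E\Lambda(H)\le C$.*

**Proof.** Let $U$ be one of the vertex sets $R,e,f$, let $U'$ be the union of the other two, and let $\Gamma$ be the Gram matrix belonging to $U$. Expand $\mathbb E\|\Gamma\|_{\rm F}^2$ as a sum over quadruples of maps with
$$\varphi_1=\varphi_2\text{ and }\varphi_3=\varphi_4\text{ on }U',\qquad\varphi_2=\varphi_3\text{ and }\varphi_4=\varphi_1\text{ on }U.$$
Different edges of $F$ use disjoint sets of Gaussians. So a quadruple contributes zero unless the four images of each edge other than $e,f$ are equal in pairs. In that case it contributes at most $3^{|E(F)|}q^{-2(v-r-1)}$.

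Fix a contributing quadruple. Every vertex lies in $U\cup U'$ or on an edge other than $e,f$. Its four images are therefore either all equal, or take two values according to a unique pairing of $\{1,2,3,4\}$. Let $D$ be the set of vertices of the first kind.

Two vertices outside $D$ that are adjacent in $F-\{e,f\}$ have the same pairing. The pairing is $23|41$ on $U\setminus D$ and $12|34$ on $U'\setminus D$. Hence $D$ is a *separator*: it meets every path from $U$ to $U'$ in $F-\{e,f\}$.

Put $\mathrm{wt}(D)=\prod_{u\in D}n_u$. A given $D$ arises from at most $3^v\prod_un_u^2/\mathrm{wt}(D)$ quadruples, and $\prod_un_u=mq^{v-r-1}$. Therefore
$$\mathbb E\|\Gamma\|_{\rm F}^2\le\frac{Cm^2}{\min_D\mathrm{wt}(D)},\tag{4}$$
with the minimum over separators.

If $U$ is $e$ or $f$, a separator meets both arcs, so its weight is at least $N$.

Now let $U=R$. We claim that a separator $D$ with at most one vertex on $Z$ meets every path from $R$ to $Z$ in $F$. Otherwise, follow a path that avoids $D$ up to its first vertex on $Z$. That vertex lies on an arc, and one of the two directions along the arc reaches $e\cup f$ without meeting $D$. This contradicts separation.

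In Setting I, a separator with two non-root vertices has weight at least $N\ge m$. Any other separator has at least $r+1$ vertices, by the claim and because $Z$ is exposed. It then consists of all roots and one more vertex, and has weight $m$. In Setting II, the claim shows that every separator has at least two vertices, so its weight is at least $s^2=m$.

By (4), $\mathbb E\|\Gamma_0\|_{\rm F}^2\le Cm$, and both $\mathbb E\|\Gamma_1\|_{\rm F}^2$ and $\mathbb E\|\Gamma_2\|_{\rm F}^2$ are at most $Cm^2/N$. Jensen's inequality completes the proof. ∎

### B.3 From networks to bilinear forms

**Proposition 11.** *Fix one of the two settings. Suppose that, for every choice of classes, the outputs on the box are determined by the histories of a fixed set of at most $K$ subgraphs, which together read at most $a$ bits of the table. Put*
$$\varepsilon=\Big(\frac{a+2KnT}{N}\Big)^{1/4}+\Big(\frac am\Big)^{1/2}.$$
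*Then $|\langle\hat y,Y^F\rangle|\le C\sqrt\varepsilon\,\|\hat y\|\,\|Y^F\|$.*

**Proof.** Fix the classes and condition on $g^\circ$. Let $W$ be the table bits that the $K$ subgraphs read. Split each message $\mu^{k,t}_i$ of these subgraphs into three partial aggregates, according to whether the pair $ij$ belongs to $X$, to $X'$, or to neither. Let $\Pi$ list $W$ and then, layer by layer, all aggregates of the first two kinds.

Aggregates of the third kind are functions of $g^\circ$ and the previous history. By induction on the layers, $\Pi$ therefore determines the $K$ histories and the outputs on the box. It has at most $e^c$ values, where $c=a+2KnT$.

Since $X$ and $X'$ are independent,
$$I(X;X'\mid W)\le I(X;X',W)=I(X;W\mid X')\le a .$$
Each later entry $\mu$ of $\Pi$ is a function of the preceding entries $\Pi'$ and of just one of $X,X'$. Such an entry cannot increase the dependence (compare [2]). Indeed, if it is a function of $(X,\Pi')$, then
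$$I(X;X'\mid\Pi',\mu)\le I(X,\mu;X'\mid\Pi')=I(X;X'\mid\Pi'),$$
and the other case is symmetric. Hence $I(X;X'\mid\Pi)\le a$.

Apply Lemma 9 for each value of $g^\circ$, and average using Lemma 10:
$$\mathbb E\big|\mathbb E[\tilde Y(g)\mid\Pi,g^\circ]\big|^2\le C\varepsilon\,m\,q^{v-r-1}.$$
Every monomial of $\tilde Y$ has $|E(F)|$ distinct variables, so $\mathbb E[\tilde Y(g)\mid\sigma]=(2/\pi)^{|E(F)|/2}\,\tilde Y(\sigma)$. The outputs on the box are functions of $\sigma$, and they are also functions of $(\Pi,g^\circ)$. Cauchy–Schwarz now gives
$$\Big|\mathbb E\sum_{l\in\rm box}\hat y_l\tilde Y_l(\sigma)\Big|\le C\big(\varepsilon\,m\,q^{v-r-1}\big)^{1/2}\Big(\mathbb E\sum_{l\in\rm box}\hat y_l^2\Big)^{1/2}.\tag{5}$$

Finally, choose disjoint classes of the prescribed sizes uniformly at random. A fixed injection respects them with probability $mq^{v-r-1}/(n)_v$. The expectation on the left of (5) therefore averages to
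$$\frac{m\,q^{v-r-1}}{(n-r-1)_{v-r-1}}\,\langle\hat y,Y^F\rangle,$$
and the one on the right averages to $m\|\hat y\|^2$. The result follows from Jensen's inequality, equation (1) and $q\ge n/(2v)$. ∎

**Proof of Theorem 4(ii).** Put $\eta=(S^rT/n)^{1/(r+2)}$. We may assume that $\eta$ is below a small constant, since otherwise Cauchy–Schwarz suffices. In particular, $n$ is large.

Take $s=\lceil S/\eta\rceil\le2S/\eta$. Then $s^rT\le2^r\eta^2n$, so $s^r\le q$ and Setting I applies with $m=s^rq$. The box involves $K=s^r$ subgraphs, which read at most $a=rs^{r-1}nS$ table bits. Thus
$$\frac am=O(S/s)=O(\eta),\qquad\frac{a+2KnT}{N}=O(s^rT/n)=O(\eta^2).$$
So $\varepsilon=O(\eta^{1/2})$, and Proposition 11 bounds the correlation by $O(\eta^{1/4})$. ∎

### B.4 Easy patterns

**Proof of Theorem 4(i).** Delete the roots from $F$, and let $F'$ be the component of $\beta$ in what remains. A *branch at $u$* is a component of $F'-u$ that does not contain $\beta$. It is *light* if some root has no neighbour in it.

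*Every cycle $Z$ of $F'$ meets a light branch.* Let $D$ shield $Z$. Since $F'$ connects $Z$ to $\beta$, the set $D$ consists of a vertex $u$ of $F'$ and at most $r-1$ roots. The component of $F'-u$ containing $Z-u$ avoids $\beta$, and every root adjacent to it lies in $D$. So this component is a light branch.

*Branches are nested or disjoint.* Let $B,B'$ be branches at $u,u'$. We cannot have both $u\in B'$ and $u'\in B$, since then $B\cup B'$ would be disconnected from $\beta$ in $F'$. If $u\in B'$, it follows that $B\cup\{u\}\subseteq B'$, and symmetrically if $u'\in B$. If neither holds, the branches are equal or disjoint.

Consequently, the maximal light branches are disjoint, and their attachment vertices lie in no light branch. Removing them from $F'$ leaves a tree, which we root at $\beta$.

Fix a colouring $\chi:[n]\to V(F)$, and let $Y^\chi$ be the part of $Y^F$ in which $\chi(\varphi(u))=u$ for all $u$. Such maps are automatically injective. We compute $Y^\chi$ exactly.

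For a maximal light branch $B$ at $u$, place the roots at $k$ and $u$ at $x$. Let $w_B(k,x)$ be the sum, over colour-respecting placements of $B$, of the product of signs on the edges that meet $B$. This number does not depend on some coordinate $k_j$, so we store it at the tuple obtained from $k$ by replacing $k_j$ with $x$. The colour conditions on the roots, the edges between roots and the components other than $F'$ contribute a factor $w_0(k)$, which we store at $k$.

Subgraph $k$ learns each row $\sigma_{k_j,\cdot}$ with a one-bit layer. Working from the leaves of the tree, it then evaluates
$$z_u(x)=\mathbf 1[\chi(x)=u]\prod_{j:\,\alpha_ju\in E(F)}\sigma_{k_jx}\ \prod_{B\text{ at }u}w_B(k,x)\prod_{u'\text{ child of }u}\Big(\sum_y\sigma_{xy}z_{u'}(y)\Big).$$
We obtain $Y^\chi_{k,i}=w_0(k)z_\beta(i)$. Each sum takes one layer, and all values are integers of magnitude at most $n^v$. So $S,T=O(\log n)$ suffice.

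Now take $J$ independent uniform colourings, and output $\hat y=(v^v/J)\sum_{j}Y^{\chi_j}$. The coefficient of each injection has mean $1$ and variance at most $v^v/J$. Each monomial comes from exactly $|\mathrm{Aut}(F)|$ injections. By orthonormality, the expectation of $\|\hat y-Y^F\|^2$ over the colourings is at most $(v^v/J)\|Y^F\|^2$. Some choice of colourings achieves this bound. ∎

### B.5 The corollaries

Running networks side by side adds their values of $S$ and of $T$. Also, by orthogonality, Theorem 4(ii) holds for any linear combination of a fixed finite set of hard patterns, with a constant independent of the coefficients.

**Proof of Corollary 5.** Put $Y_{\rm easy}=Y-Y_{\rm hard}$. Theorem 4(i), with $J$ a small multiple of $b/\log n$, approximates $Y_{\rm easy}$ within $o(\|Y\|)$. This gives the upper bound.

For the lower bound we may assume $\|\hat y\|\le2\|Y\|$, since otherwise the error exceeds $\|Y\|^2$. Then
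$$\|Y-\hat y\|^2=\|Y_{\rm hard}\|^2+\|Y_{\rm easy}-\hat y\|^2-2\langle Y_{\rm hard},\hat y\rangle\ge\|Y_{\rm hard}\|^2-o(\|Y\|^2).\qquad∎$$

**Proof of Corollary 6.** Name the vertices of $K_4$ as $\alpha,\beta,u,u'$. Expanding $A_{xy}=(1+\sigma_{xy})/2$ gives $Q=2^{-7}\sum_{E'}Y^{E'}$. Here $E'$ ranges over subsets of the six edges, and $Y^{E'}$ sums their sign product over injective placements of $u,u'$. There are three cases.

*Case 1: $E'$ misses an edge of the triangle $\beta uu'$.* Then
$$Y^{E'}_{k,i}=\sum_{x,y}B_{ix}\,z_x\,B'_{xy}\,z'_y\,B''_{yi}.$$
Each of $z,z'$ is row $k$ of $\sigma$ or of $\mathbf 1\mathbf 1^\top-\mathrm{Id}$. Each of $B,B',B''$ is one of these two matrices, and at least one of them is $\mathbf 1\mathbf 1^\top-\mathrm{Id}$. Expand that one. The term $\mathbf 1\mathbf 1^\top$ opens the triangle into a path, and the term $\mathrm{Id}$ contracts it to an edge. Both are computed exactly by $O(1)$ layers of $O(\log n)$ bits.

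*Case 2: $E'$ contains the triangle but neither $\alpha u$ nor $\alpha u'$.* Up to a possible factor $\sigma_{ki}$, the count is $(\sigma^3)_{ii}-2\sigma_{ki}(\sigma^2)_{ki}$. We store the first term in the table and compute the second in subgraph $k$.

*Case 3: all remaining $E'$.* These patterns are hard. They contribute
$$Q_{\rm hard}=2^{-7}(1+\sigma_{ki})\big(2Y^{\rm tail}+Y^{K_4-\alpha\beta}\big),$$
where $Y^{\rm tail}$ is the tailed-triangle count. By (1), $\|Q_{\rm hard}\|^2=12\cdot2^{-14}(n-2)(n-3)$.

Cases 1 and 2 compute $Q-Q_{\rm hard}$ exactly with $S,T=O(\log n)$, which attains the stated error. For any network with $S,T=o(\sqrt n)$, the difference $\hat y'=\hat y-(Q-Q_{\rm hard})$ is the output of another such network. Its correlation with $Q_{\rm hard}$ is therefore $o(1)$, and
$$\|Q-\hat y\|^2=\|Q_{\rm hard}-\hat y'\|^2\ge(1-o(1))\|Q_{\rm hard}\|^2.\qquad∎$$

## C Proofs for Section 6: the transpose

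**Proof of Theorem 7.** Part (ii) is Theorem 4(ii) combined with Lemma 2.

For (i), put $\Delta_{xy}=\sigma_{xy}(\sigma^2)_{xy}$ and $d_i=\sum_x\sigma_{xi}$. For $k\ne i$,
$$Y_{k,i}=\sum_{x}\sigma_{kx}\sigma_{xi}\big((\sigma^2)_{xi}-\sigma_{xk}\sigma_{ki}\big)=(\sigma\Delta)_{ki}-\sigma_{ki}d_i+1 .$$
Both $\sigma$ and $\Delta$ are symmetric, so $Y_{i,k}=(\Delta\sigma)_{ki}-\sigma_{ki}d_k+1$.

View a feature channel as a matrix $\mathcal X$ whose rows are the subgraphs. Node marking supplies the identity matrix. The map
$$\mathcal X\mapsto\mathcal X\sigma=2\mathcal XA-\mathcal X\mathbf 1\mathbf 1^\top+\mathcal X$$
is a linear SUN layer. Hence SUN computes $\sigma$, $\sigma^2$ and the row sums $d_k$.

The only products needed are of the form $\tau z$ with $\tau\in\{-1,0,1\}$ and $|z|\le n$. They equal $\tfrac12(|z+n\tau|-|z-n\tau|)$, which takes four ReLU units. Other values pass through activations as $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. This yields $\Delta$, then $\Delta\sigma$, and then $Y_{i,k}$, with constant depth and width. All values have $O(\log n)$ bits. ∎

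**Proof of Theorem 8.** Put $\theta=ST^2/n$. As before, we may assume that $\theta$ is below a small constant. Let $s=\lceil\theta^{2/5}n/T\rceil$. Since $\theta^{2/5}\ge\theta\ge T/n$, we have $s\le2\theta^{2/5}n/T\le q$.

Use Setting II, where $m=s^2$. The outputs on the box are determined by the $K=2s$ subgraphs rooted in $V_\alpha\cup V_\beta$, which read $a=nS$ table bits. Then
$$\frac am\le\theta^{1/5},\qquad\frac{a+2KnT}{N}=O(\theta^{2/5}).$$
So $\varepsilon=O(\theta^{1/10})$, and Proposition 11 gives the stated bound.

For the upper bound, a ReIGN(2) model computes $\Delta\sigma$ as above, transposes it to $\sigma\Delta$, and multiplies by $\sigma$. The result is
$$(\sigma\Delta\sigma)_{ki}=\sum_{x,y,z}\sigma_{kx}\sigma_{xy}\sigma_{xz}\sigma_{zy}\sigma_{yi}.$$
In a nonzero term the nodes $x,y,z$ are distinct. The terms in which they avoid $\{k,i\}$ sum to the bull count, whose squared norm is $(n-2)_3$.

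There are $O(n^2)$ terms in which exactly one of $x,y,z$ lies in $\{k,i\}$. In each of them, the sign between the other two nodes occurs exactly once, so each monomial appears $O(1)$ times. These terms therefore have total norm $O(n)$. Only $O(n)$ terms remain, each of magnitude one. The relative squared error is thus $O(1/n)$. ∎
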